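\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Exact Parameter Region of a Single-loop Proximal Subgradient Algorithm for Structured Fractional Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $(g(x)+h(x))/f(Kx)$ over a compact set, where $\nabla h$ is $L$-Lipschitz and $f$ is convex. Han, Tao and Xia proved that their relaxed proximal subgradient algorithm (FPSA) has iterates of finite length when $g$ and the feasible set are convex, the step size satisfies $\delta L<1$, and a Kurdyka--\L ojasiewicz (KL) assumption holds together with a calmness or smoothness condition. We put a free weight into the ratio update of FPSA. We then give a necessary and sufficient condition on the step size, the relaxation parameter $\sigma\in(0,2)$ and the weight for this conclusion to hold. The result covers convex, weakly convex and lower semicontinuous $g$, and it needs no further hypothesis for definable data. For FPSA itself and convex $g$, the exact range is $\delta L<2$ if $\sigma=1$, but only $\delta L\le1$ for every other $\sigma$. The best weight costs nothing extra and gives $\delta L<2/(1+|1-\sigma|)$. It also permits nonconvex $g$ and nonconvex feasible sets, for which FPSA with $\sigma\ne1$ can cycle at every step size. Necessity is proved by semialgebraic counterexamples, including on the boundary of the region.

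\medskip
\noindent\textbf{keywords:} fractional programming, single-loop, relaxation, sharp step size, global convergence
\end{abstract}

\section{Introduction}

This paper is concerned with the fractional program
\begin{equation}\label{P}
\min_{x\in\cS}\ F(x):=\frac{g(x)+h(x)}{f(Kx)}.
\end{equation}
Here $\cS\subseteq\R^n$ is compact, $g$ is proper and lower semicontinuous, $h$ has an $L$-Lipschitz gradient, $f$ is convex, and $K:\R^n\to\R^p$ is linear. On $\cS$ the numerator is nonnegative and the denominator is positive. We measure the nonconvexity of $g+\iota_\cS$ by a weak convexity modulus $\rho\in[0,+\infty]$, where $\rho=+\infty$ means that nothing is assumed. Each regime has natural examples.
\begin{itemize}
\item[(a)] {\bf Convex terms ($\rho=0$).} These include sparse recovery with the ratio of the $\ell_1$ norm to a largest-entries norm \cite{LSZ}, limited-angle CT reconstruction \cite{BLT}, and the portfolio models in \cite{HTX}.
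\item[(b)] {\bf Weakly convex terms ($0<\rho<+\infty$).} These arise when the $\ell_1$ norm is replaced by a folded concave penalty such as MCP or SCAD.
\item[(c)] {\bf General nonconvex terms ($\rho=+\infty$).} Sphere constraints and cardinality constraints occur in sparse generalized eigenvalue problems \cite{ZL}.
\end{itemize}

Dinkelbach's method \cite{Din} minimizes $g+h-\theta_k f\circ K$ at every iteration and then resets $\theta_k$ to the current objective value. Single-loop methods replace this minimization by one proximal step. Bo\c t and Csetnek \cite{BC} did so for smooth denominators. Zhang and Li \cite{ZL} allowed a nonconvex numerator and a nonsmooth denominator. Extrapolated methods were developed in \cite{BDL,LSZ}, and block methods in \cite{ZZL}. For numerators that also contain a linear composition, full splitting schemes were introduced in \cite{BLT}, and Tao \cite{Tao1,Tao2} has recently given both counterexamples and whole-sequence convergence results for the smoothing version. Active-set methods aiming at directional stationarity appear in \cite{GJW}.

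The closest work is that of Han, Tao and Xia \cite{HTX}. Their algorithm FPSA takes a proximal step of size $\delta$ from a center $u^k$, relaxes the center with a parameter $\sigma\in(0,2)$, and adds a quadratic term to the numerator of $\theta_k$. Their main theorem \cite[Section 4]{HTX} states that the iterates have finite length and converge to a lifted stationary point. It assumes that $g$ and $\cS$ are convex, that $\delta L<1$, that a merit function has the KL property, and that either $f^*$ is calm at the dual iterates or $\nabla f$ is Lipschitz. Tight parameter ranges are known for some other nonconvex splitting methods, notably Douglas--Rachford splitting \cite{TP}. We know of no such result for relaxed methods in fractional programming. This suggests the following question.

\medskip
{\it For exactly which parameters is the relaxed single-loop method globally convergent, and how far can a better update of $\theta_k$ enlarge this set?}
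\medskip

To answer it, we give the quadratic term in $\theta_k$ an arbitrary weight $\tau\ge0$; see \eqref{alg}. FPSA corresponds to $\tau=(1-\sigma)^2$. Put
\begin{equation}\label{par}
\beta:=\sigma-1,\qquad \kappa:=\min\{\delta\rho,1\},\qquad \ell:=\delta L+\kappa,\qquad \Lambda^*:=\frac{2}{1+|\beta|},
\end{equation}
and, for $t>0$,
\begin{equation}\label{Lam}
\Lambda(t):=\frac{2-t-\beta^2/t}{1-\beta^2}=\Lambda^*-\frac{(t-|\beta|)^2}{t(1-\beta^2)}.
\end{equation}
Set $\Lambda(0):=2$ if $\beta=0$, and $\Lambda(0):=-\infty$ otherwise. Our main result, Theorem \ref{main}, states that finite length and convergence to a lifted stationary point are guaranteed \emph{if and only if}
\begin{equation}\label{reg}
\ell\le\Lambda(\tau)\qquad\text{and}\qquad \ell<\Lambda^*.
\end{equation}
Sufficiency uses one KL-type inequality. This inequality follows from either hypothesis of \cite{HTX} and holds for all definable data. Necessity holds already for semialgebraic data. Table \ref{tab} lists some special cases.

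\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Parameters & $\rho=0$ & $\rho=+\infty$\\
\midrule
$\sigma=1$, $\tau=0$ (FPSA without relaxation) & $\delta L<2$ & $\delta L<1$\\
$\sigma\ne1$, $\tau=0$ (Dinkelbach's update) & no $\delta>0$ & no $\delta>0$\\
$\sigma\ne1$, $\tau=\beta^2$ (FPSA) & $\delta L\le1$ & no $\delta>0$\\
$\tau=|\beta|$ (best weight) & $\delta L<\dfrac{2}{1+|\beta|}$ & $\delta L<\dfrac{1-|\beta|}{1+|\beta|}$\\
\bottomrule
\end{tabular}
\caption{Exact step size ranges for $L>0$. The theorem of \cite{HTX} covers $\tau=\beta^2$, $\rho=0$, $\delta L<1$.}\label{tab}
\end{table}

The first row is the method of \cite{ZL} with the familiar forward--backward bounds, and we do not claim it as new. The third row shows that an arbitrarily small relaxation halves the range of FPSA for convex $g$ and empties it for general $g$. The last row removes this jump by changing one scalar. No other rule with $\theta_k\ge\inf F$ guarantees finite length on a larger range (Remark \ref{anyrule}).

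Several of our tools are borrowed. The KL summation argument and the derivation of rates follow \cite{AB,ABS}. The use of the Fenchel conjugate in a merit function follows \cite{BB,LSZ}. That calmness of $f^*$ can be avoided by a smooth lower support was observed, for a different algorithm, in \cite[Proposition 4.2]{Tao2}. Constructing cycles by convex interpolation is in the spirit of \cite{GTD}. Our last counterexample exploits the classical neighborliness of the trigonometric moment curve \cite{Gale}.

Section \ref{sec2} fixes notation and assumptions. Section \ref{sec3} states the algorithm and proves subsequential convergence. Section \ref{sec4} proves global convergence and rates. Section \ref{sec5} constructs the counterexamples and completes the characterization. Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Norms are Euclidean, $B(x,\varepsilon)$ is an open ball, and $\iota_\cS$ is the indicator function of $\cS$. We write $\hat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials, and $f^*$ for the convex conjugate of $f$. A \emph{desingularizing function} is a continuous concave $\phi:[0,\varepsilon)\to[0,\infty)$ with $\phi(0)=0$ that is continuously differentiable on $(0,\varepsilon)$ with $\phi'>0$.

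\begin{definition}
A proper function $\Phi$ is a \emph{KL function} if, for each $\bar z\in\dom\partial\Phi$, there are $\varepsilon>0$ and a desingularizing function $\phi$ such that
\[
\phi'(\Phi(z)-\Phi(\bar z))\dist(0,\partial\Phi(z))\ge1
\]
for all $z\in B(\bar z,\varepsilon)$ with $0<\Phi(z)-\Phi(\bar z)<\varepsilon$.
\end{definition}

Every proper lower semicontinuous function definable in an o-minimal structure on the real field is a KL function \cite{BDLS,ABRS}. This includes semialgebraic functions.

\begin{ass}\label{A}
Let $L\in[0,+\infty)$, $\rho\in[0,+\infty]$ and $G:=g+\iota_\cS$.
\begin{itemize}
\item[(a)] $\cS$ is compact, $g$ is proper and lower semicontinuous, and $\cS\cap\dom g\neq\emptyset$.
\item[(b)] If $\rho<+\infty$, then $G+\frac\rho2\|\cdot\|^2$ is convex.
\item[(c)] $h:\R^n\to\R$ has an $L$-Lipschitz gradient on an open set containing the convex hull of $\cS$.
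\item[(d)] $f$ is proper, convex and lower semicontinuous, $K(\cS)\subseteq\operatorname{int}\dom f$, and $f\circ K>0$ on $\cS$.
\item[(e)] $g+h\ge0$ on $\cS$.
\end{itemize}
\end{ass}

This assumption is in force throughout. The problems of \cite{HTX} satisfy it with $\rho=0$. Write $N:=G+h$ and $D:=f\circ K$, and set $F:=+\infty$ outside $\dom G$. By \cite[Theorem 24.7]{Rock}, $\partial f$ is bounded on $K(\cS)$, and there are constants $m,M,W$ with
\[
0<m\le D(x)\le M,\qquad \|K^\top y\|\le W\qquad(x\in\cS,\ y\in\partial f(Kx)).
\]
In particular, $D$ is $W$-Lipschitz on $\cS$.

\begin{definition}
A point $\bar x\in\dom G$ is a \emph{lifted stationary point} of \eqref{P} if
\[
0\in\hat\partial G(\bar x)+\nabla h(\bar x)-F(\bar x)K^\top\partial f(K\bar x).
\]
\end{definition}

Under the convexity assumptions and the constraint qualification of \cite{HTX}, one has $\hat\partial G=\partial g+\partial\iota_\cS$, and this is the notion used there.

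The algorithm produces subgradients of $G$ and of $f\circ K$ at two different points. We therefore use the following form of the KL inequality.

\begin{definition}\label{tp}
Problem \eqref{P} has the \emph{two-point KL property} at $\bar x\in\dom G$ if there are $\varepsilon>0$ and a desingularizing function $\phi$ such that
\begin{equation}\label{KL2}
\phi'(F(x)-F(\bar x))\Big(\|s+\nabla h(x)-F(x)K^\top y\|+\|x-x'\|\Big)\ge1
\end{equation}
whenever $x,x'\in\cS\cap B(\bar x,\varepsilon)$, $0<F(x)-F(\bar x)<\varepsilon$, $s\in\hat\partial G(x)$ and $y\in\partial f(Kx')$.
\end{definition}

\section{Proposed algorithm}\label{sec3}

\subsection{FPSA with a weighted ratio update}

Fix $\delta>0$, $\sigma\in(0,2)$ and $\tau\ge0$. Starting from $x^0\in\cS$, $u^0\in\R^n$ and $\theta_0\ge0$, iterate
\begin{equation}\label{alg}
\left\{\begin{aligned}
y^{k+1}&\in\partial f(Kx^k),\\
x^{k+1}&\in\argmin_{x\in\cS}\Big\{g(x)+\frac1{2\delta}\big\|x-u^k+\delta\nabla h(x^k)-\delta\theta_kK^\top y^{k+1}\big\|^2\Big\},\\
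u^{k+1}&=(1-\sigma)u^k+\sigma x^{k+1},\\
\theta_{k+1}&=\frac{g(x^{k+1})+h(x^{k+1})+\frac{\tau}{2\delta}\|x^{k+1}-u^k\|^2}{f(Kx^{k+1})}.
\end{aligned}\right.
\end{equation}
All steps are well defined by Assumption \ref{A}. We call any sequence satisfying \eqref{alg} a \emph{run}. Since $x^{k+1}-u^{k+1}=-\beta(x^{k+1}-u^k)$, the choice $\tau=\beta^2$ is exactly FPSA.

For $k\ge0$ define
\[
r^{k+1}:=u^k-x^{k+1},\quad d^{k+1}:=x^{k+1}-x^k,\quad w^k:=K^\top y^{k+1},\quad
s^{k+1}:=\frac{r^{k+1}}\delta-\nabla h(x^k)+\theta_kw^k.
\]
The update of $u^k$ gives, for $k\ge1$,
\begin{equation}\label{kin}
u^k=x^k-\beta r^k,\qquad u^{k+1}-u^k=-\sigma r^{k+1},\qquad d^{k+1}=-(r^{k+1}+\beta r^k).
\end{equation}
For $k\ge2$ put $R_k:=(\|r^k\|^2+\|r^{k-1}\|^2)^{1/2}$, so that $\|d^k\|\le\sqrt2R_k$.

\subsection{Subsequential convergence}

\begin{lemma}
For all $k\ge1$ and $x\in\R^n$,
\begin{equation}\label{prox}
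G(x)\ge G(x^k)+\ip{s^k}{x-x^k}-\frac{\kappa}{2\delta}\|x-x^k\|^2.
\end{equation}
In particular, $s^k\in\hat\partial G(x^k)$.
\end{lemma}

\begin{proof}
The point $x^k$ minimizes $G+\frac1{2\delta}\|\cdot-x^k-\delta s^k\|^2$. Expanding the square gives \eqref{prox} with $1$ in place of $\kappa$. Hence $s^k\in\hat\partial G(x^k)$. If $\rho<+\infty$, then $s^k+\rho x^k$ is a subgradient of the convex function $G+\frac\rho2\|\cdot\|^2$ at $x^k$. This gives \eqref{prox} with $\delta\rho$ in place of $\kappa$.
\end{proof}

For $t\ge0$ and $k\geq1$ we introduce a family of merit values and a family of quadratic forms:
\begin{align*}
E_k^t&:=\frac{N(x^k)+\frac t{2\delta}\|r^k\|^2}{D(x^k)},\\
Q_t(a,b)&:=2\ip a{a+\beta b}-\ell\|a+\beta b\|^2-t\|a\|^2+t\|b\|^2.
\end{align*}
Note that $E_k^\tau=\theta_k$. Allowing $t\ne\tau$ will let us reach the boundary $\ell=\Lambda(\tau)$.

\begin{lemma}\label{form}
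The form $Q_t$ is positive semidefinite if and only if $\ell\le\Lambda(t)$. It is positive definite if $\ell<\Lambda(t)$.
\end{lemma}

\begin{proof}
Let $t>0$. The coefficients of $\|a\|^2$, $2\ip ab$ and $\|b\|^2$ in $Q_t$ are $2-t-\ell$, $\beta(1-\ell)$ and $t-\ell\beta^2$. If $\ell$ is replaced by $\Lambda(t)$ and they are multiplied by $t(1-\beta^2)$, they become $\beta^2(1-t)^2$, $-\beta(1-t)(t-\beta^2)$ and $(t-\beta^2)^2$. Therefore
\[
Q_t(a,b)=(\Lambda(t)-\ell)\|a+\beta b\|^2+\frac{\|\beta(1-t)a-(t-\beta^2)b\|^2}{t(1-\beta^2)}.
\]
The two linear expressions in $(a,b)$ have coefficient determinant $-t(1-\beta^2)\ne0$, so both claims follow.

Let $t=0$. If $\beta=0$, then $Q_0=(2-\ell)\|a\|^2$. If $\beta\ne0$, then $Q_0(a,-2a/\beta)=-(2+\ell)\|a\|^2$. Both cases agree with the definition of $\Lambda(0)$.
\end{proof}

\begin{theorem}\label{descent}
For every run, every $t\ge0$ and every $k\ge1$,
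\begin{equation}\label{des}
D(x^{k+1})\,(E^t_{k+1}-E^t_k)\le-\frac1{2\delta}Q_t(r^{k+1},r^k)+(\theta_k-E_k^t)\ip{w^k}{d^{k+1}}.
\end{equation}
\end{theorem}

\begin{proof}
Use \eqref{prox} at index $k+1$ with $x=x^k$, and add
$h(x^{k+1})\le h(x^k)+\ip{\nabla h(x^k)}{d^{k+1}}+\frac L2\|d^{k+1}\|^2$. This gives
\[
N(x^{k+1})\le N(x^k)+\theta_k\ip{w^k}{d^{k+1}}+\frac1\delta\ip{r^{k+1}}{d^{k+1}}+\frac\ell{2\delta}\|d^{k+1}\|^2.
\]
By \eqref{kin}, this is the same as
\[
D(x^{k+1})E_{k+1}^t\le D(x^k)E_k^t+\theta_k\ip{w^k}{d^{k+1}}-\frac1{2\delta}Q_t(r^{k+1},r^k).
\]
Convexity gives $D(x^k)\le D(x^{k+1})-\ip{w^k}{d^{k+1}}$. Since $E_k^t\ge0$, we obtain \eqref{des}.
\end{proof}

From now on we abbreviate $E_k:=E_k^{|\beta|}$.

\begin{theorem}\label{sub}
Suppose that \eqref{reg} holds. Then every run has the following properties.
\begin{itemize}
\item[(i)] $\{\theta_k\}_{k\ge1}$ is nonincreasing and $\sum_k\|r^k\|^2<+\infty$. The sequences $\theta_k$, $E_k$ and $F(x^k)$ have a common limit $\bar\theta\ge0$.
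\item[(ii)] There is $c>0$ such that $E_{k+1}\le E_k-cR_{k+1}^2$ for all large $k$.
\item[(iii)] Every accumulation point $\bar x$ of $\{x^k\}$ is a lifted stationary point with $F(\bar x)=\bar\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $t=\tau$ the last term of \eqref{des} vanishes, and $Q_\tau\ge0$ by Lemma \ref{form}. So $\theta_k$ decreases to some $\bar\theta\ge0$, and
\[
\sum_{k\ge1}Q_\tau(r^{k+1},r^k)\le2\delta M\theta_1.
\]
By \eqref{kin}, $\|r^{k+1}\|\le|\beta|\,\|r^k\|+\operatorname{diam}\cS$, so $\{r^k\}$ is bounded. The differences
\[
Q_{|\beta|}(r^{k+1},r^k)-Q_\tau(r^{k+1},r^k)=(\tau-|\beta|)\big(\|r^{k+1}\|^2-\|r^k\|^2\big)
\]
telescope. Hence $\sum_kQ_{|\beta|}(r^{k+1},r^k)$ has bounded partial sums. Since $\ell<\Lambda^*=\Lambda(|\beta|)$, Lemma \ref{form} gives $c_0>0$ with $Q_{|\beta|}(r^{k+1},r^k)\ge c_0R_{k+1}^2$. Thus $\sum_k\|r^k\|^2<+\infty$. Finally, $\theta_k$, $E_k$ and $F(x^k)$ differ by $O(\|r^k\|^2)$.

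(ii) Take $t=|\beta|$ in \eqref{des}. The last term is at most
\[
\frac{\big|\tau-|\beta|\big|\,W}{2\delta m}\,\|r^k\|^2\|d^{k+1}\|.
\]
As $d^{k+1}\to0$, this is eventually at most $c_0R_{k+1}^2/(4\delta)$. The claim holds with $c=c_0/(4\delta M)$.

(iii) Let $x^{k_j}\to\bar x$. Then $x^{k_j-1}\to\bar x$ as well. After passing to a subsequence, $y^{k_j}\to\bar y\in\partial f(K\bar x)$, and so
\[
s^{k_j}\to\bar s:=-\nabla h(\bar x)+\bar\theta K^\top\bar y.
\]
By (i), $G(x^{k_j})\to\gamma:=\bar\theta D(\bar x)-h(\bar x)$. Lower semicontinuity gives $G(\bar x)\le\gamma$, and \eqref{prox} with $x=\bar x$ gives $G(\bar x)\ge\gamma$. Hence $F(\bar x)=\bar\theta$. Passing to the limit in \eqref{prox} for arbitrary $x$ now shows that $\bar s\in\hat\partial G(\bar x)$.
\end{proof}

\section{Global convergence}\label{sec4}

\subsection{The two-point KL property}

We first check that Definition \ref{tp} covers both settings of \cite{HTX}. The merit functions used there are
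\[
\vartheta(x,u):=\frac{N(x)+\frac1{2\delta}\|x-u\|^2}{D(x)},\qquad
\varpi(x,y,u):=\frac{N(x)+\frac1{2\delta}\|x-u\|^2}{\ip{Kx}y-f^*(y)}.
\]
Both equal $+\infty$ for $x\notin\dom G$. In addition, $\varpi:=+\infty$ unless its denominator exceeds a fixed threshold $\nu_0>0$.

\begin{proposition}\label{suff}
Let $\bar x$ be a lifted stationary point. The two-point KL property holds at $\bar x$ in each of the following cases:
\begin{itemize}
\item[(i)] $\varpi$ is a KL function for some threshold $\nu_0\in(0,D(\bar x))$;
\item[(ii)] $f$ has a Lipschitz gradient near $K\bar x$, and $F$ or $\vartheta$ is a KL function;
\item[(iii)] $\cS$, $g$, $h$ and $f$ are definable in one o-minimal structure.
\end{itemize}
\end{proposition}

\begin{proof}
Let $x,x'\in\cS$ be close to $\bar x$, let $s\in\hat\partial G(x)$ and $y\in\partial f(Kx')$, and denote the bracket in \eqref{KL2} by $\mathcal R$.

(i) Put $\tilde\nu(z,v):=D(x')+\ip{K(z-x')}v$. By Fenchel's inequality, $\ip{Kz}v-f^*(v)\le\tilde\nu(z,v)$, with equality for $v=y$. The number $\nu:=\tilde\nu(x,y)$ satisfies
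\begin{equation}\label{gap}
0\le D(x)-\nu\le2W\|x-x'\|.
\end{equation}
So $\nu>\nu_0$ when $x,x'$ are close enough to $\bar x$. Let $\eta:=N(x)/\nu=\varpi(x,y,x)$. Since $N\ge0$, for $(z,v,u)$ near $(x,y,x)$ we have
\[
\varpi(z,v,u)-\eta\ge\frac{N(z)-\eta\tilde\nu(z,v)}{\tilde\nu(z,v)}.
\]
The numerator on the right vanishes at $(x,y)$, and $\tilde\nu$ is smooth and positive there. By the definition of the Fr\'echet subdifferential,
\begin{equation}\label{sg}
\frac1\nu\Big(s+\nabla h(x)-\eta K^\top y,\ \eta K(x'-x),\ 0\Big)\in\hat\partial\varpi(x,y,x).
\end{equation}

Because $\hat\partial G(\bar x)\ne\emptyset$, we may take $x=x'=\bar x$ in \eqref{sg}. So the compact set $Y:=\{\bar x\}\times\partial f(K\bar x)\times\{\bar x\}$ lies in $\dom\partial\varpi$, and $\varpi=F(\bar x)$ on $Y$. Cover $Y$ by finitely many KL neighborhoods, and let $\phi$ be the sum of their desingularizing functions. As $\partial f$ is locally bounded and has a closed graph, $(x,y,x)$ lies in this cover when $x,x'$ are close to $\bar x$.

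Suppose also that $F(x)-F(\bar x)$ is positive and small. By \eqref{gap}, $0\le\eta-F(x)\le C\|x-x'\|$ for a constant $C$. Hence $\eta-F(\bar x)$ is positive and small, and the vector in \eqref{sg} has norm at most $C'\mathcal R$ for a constant $C'$. Since $\phi'$ is nonincreasing,
\[
1\le\phi'(\eta-F(\bar x))\,C'\mathcal R\le C'\phi'(F(x)-F(\bar x))\,\mathcal R.
\]

(ii) The same quotient argument gives
\[
\zeta:=\frac{s+\nabla h(x)-F(x)K^\top\nabla f(Kx)}{D(x)}\in\hat\partial F(x).
\]
Since $\vartheta(z,u)\ge F(z)$ with equality for $u=z$, we also have $(\zeta,0)\in\hat\partial\vartheta(x,x)$. In particular, $\bar x\in\dom\partial F$ and $(\bar x,\bar x)\in\dom\partial\vartheta$. As $y=\nabla f(Kx')$, we have $\|\zeta\|\le C\mathcal R$. Either KL inequality now implies \eqref{KL2}.

(iii) Take $\nu_0=m/2$, and let the formula for $\varpi$ apply also where its denominator equals $\nu_0$. The numerator is nonnegative and lower semicontinuous, and the denominator is upper semicontinuous. So this version of $\varpi$ is proper, lower semicontinuous and definable, and hence a KL function. The proof of (i) applies to it unchanged.
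\end{proof}

\subsection{Finite length and rates}

\begin{lemma}\label{err}
Suppose that \eqref{reg} holds. For every run there is $C_1>0$ such that, for all $k\ge2$,
\[
\|s^k+\nabla h(x^k)-F(x^k)K^\top y^k\|+\|d^k\|\le C_1R_k.
\]
\end{lemma}

\begin{proof}
The sequence $\{s^k\}$ is bounded. Apply \eqref{prox} at index $k$ with $x=x^{k-1}$, and at index $k-1$ with $x=x^k$. This gives $|G(x^k)-G(x^{k-1})|=O(\|d^k\|)$. The functions $h$ and $1/D$ are Lipschitz on $\cS$, and $\{N(x^k)\}$ is bounded. Hence $|F(x^k)-F(x^{k-1})|=O(\|d^k\|)$. Together with $\theta_{k-1}-F(x^{k-1})=O(\|r^{k-1}\|^2)$, this yields $\theta_{k-1}-F(x^k)=O(R_k)$. The claim follows from the identity
\[
s^k+\nabla h(x^k)-F(x^k)K^\top y^k=\frac{r^k}\delta+\nabla h(x^k)-\nabla h(x^{k-1})+(\theta_{k-1}-F(x^k))w^{k-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{glob}
Suppose that \eqref{reg} holds and that a run has an accumulation point $\bar x$ with the two-point KL property. Then
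\begin{equation}\label{len}
\sum_k\big(\|x^{k+1}-x^k\|+\|u^{k+1}-u^k\|\big)<+\infty,
\end{equation}
and both $x^k$ and $u^k$ converge to the lifted stationary point $\bar x$.

Suppose further that $\phi(e)$ in \eqref{KL2} is a multiple of $e^{1-\alpha}$. If $\alpha=1/2$, then $x^k$ converges R-linearly. If $1/2<\alpha<1$, then $\|x^k-\bar x\|=O(k^{-(1-\alpha)/(2\alpha-1)})$.
\end{theorem}

\begin{proof}
We consider only indices beyond which Theorem \ref{sub}(ii) applies. Then $e_k:=E_k-\bar\theta$ decreases to $0$. If some $e_k$ is zero, then $r^j=0$ for all $j>k$ and there is nothing to prove. So assume that $e_k>0$. Choose $C_2>0$ with
\[
0\le e_k-(F(x^k)-\bar\theta)\le C_2R_k^2,
\]
and define the desingularizing function $\psi(e):=2C_1\phi(e/2)+2\sqrt{2C_2e}$.

Suppose that $x^{k-1},x^k\in B(\bar x,\varepsilon)$ and $e_k<\varepsilon$. If $F(x^k)-\bar\theta<e_k/2$, then $\sqrt{2C_2/e_k}\,R_k\ge1$. Otherwise, \eqref{KL2} at $(x^k,x^{k-1},s^k,y^k)$ and Lemma \ref{err} give $C_1\phi'(e_k/2)R_k\ge1$. In both cases
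\begin{equation}\label{KLk}
\psi'(e_k)R_k\ge1.
\end{equation}
Concavity and Theorem \ref{sub}(ii) give $\psi(e_k)-\psi(e_{k+1})\ge cR_{k+1}^2/R_k$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{rec}
2R_{k+1}\le R_k+\big(\psi(e_k)-\psi(e_{k+1})\big)/c.
\end{equation}

Choose $k_0$ such that $e_{k_0}<\varepsilon$ and
\[
\|x^{k_0-1}-\bar x\|+\sqrt2\big(2R_{k_0}+\psi(e_{k_0})/c\big)<\varepsilon.
\]
Then $x^{k_0-1},x^{k_0}\in B(\bar x,\varepsilon)$. If $x^{k_0-1},\dots,x^j$ lie in this ball, summing \eqref{rec} gives
\[
\sum_{k=k_0}^jR_{k+1}\le R_{k_0}+\psi(e_{k_0})/c.
\]
Since $\|d^k\|\le\sqrt2R_k$, the point $x^{j+1}$ lies in the ball too. By induction, $\sum_kR_k<+\infty$. Now \eqref{kin} and Theorem \ref{sub}(iii) give the first assertion.

For the rates, sum \eqref{rec} over a tail and use $cR_k^2\le e_{k-1}$:
\[
\|x^k-\bar x\|\le\sqrt2\big(R_k+\psi(e_k)/c\big)=O(e_{k-1}^{1-\alpha}).
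\]
By \eqref{KLk}, there is $c'>0$ with $e_{k-1}-e_k\ge c'e_k^{2\alpha}$ for large $k$. For $\alpha=1/2$ this is geometric decay. For $\alpha>1/2$, the increment $e_k^{1-2\alpha}-e_{k-1}^{1-2\alpha}$ is at least $(2\alpha-1)4^{-\alpha}c'$ if $e_{k-1}\le2e_k$, and at least $(2^{2\alpha-1}-1)e_{k_0}^{1-2\alpha}$ otherwise. Hence $e_k=O(k^{-1/(2\alpha-1)})$.
\end{proof}

\begin{remark}
We have $\Lambda(\beta^2)=1$ for $\beta\neq0$, $\Lambda(0)=2$ for $\beta=0$, and $\Lambda^*>1$. So Theorem \ref{glob} and Proposition \ref{suff}(i)--(ii) contain the global convergence theorem of \cite{HTX}, without its calmness assumption.
\end{remark}

\section{Sharpness of the parameter region}\label{sec5}

By \eqref{Lam}, condition \eqref{reg} can fail in only two ways: either $\ell>\Lambda(\tau)$, or $\ell=\Lambda^*$ and $\tau=|\beta|$. We give counterexamples for both, all with $K=I$.

Multiplying $g$, $h$ and $\theta_0$ by $\delta$ and using step size $1$ changes neither $(x^k,u^k)$ nor $(\kappa,\ell)$. So in the constructions we take $\delta=1$. Then $\kappa=\min\{\rho,1\}$ and $\ell=L+\kappa$.

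\subsection{Cycles}

\begin{lemma}\label{smooth}
Let $c_1,\dots,c_q$ be affine functions. Let $Z$ be a finite set, at each point of which exactly one $c_i$ is largest. Then there is a convex semialgebraic function $\Psi\ge\max_ic_i$ with Lipschitz gradient that equals $\max_ic_i$ near $Z$.
\end{lemma}

\begin{proof}
For $\mu>0$ take the Moreau envelope
\[
\Psi(x):=\min_z\Big\{\max_i\big(c_i(z)+\tfrac\mu2\|\nabla c_i\|^2\big)+\tfrac1{2\mu}\|z-x\|^2\Big\}.
\]
It is convex and semialgebraic, and its gradient is Lipschitz. Keeping only the index $i$ shows that $\Psi\ge c_i$. Suppose $c_i$ is strictly largest at $\bar z\in Z$. For small $\mu$ and $x$ near $\bar z$, the choice $z=x-\mu\nabla c_i$ gives $\Psi(x)\le c_i(x)$.
\end{proof}

When $Q_\tau$ takes a negative value, \eqref{des} allows $\theta_k$ to increase in one step. We make the denominator small at that step, so that the increase offsets the decrease in the other steps.

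\begin{proposition}\label{cyc3}
If $\ell>\Lambda(\tau)$, there is a semialgebraic instance in $\R^2$ with a run of period three that contains no lifted stationary point. In this instance $\cS$ is a triangle, and $g$, $h$ and $f$ have Lipschitz gradients.
\end{proposition}

\begin{proof}
Indices are taken modulo $3$.

\emph{The orbit.} By Lemma \ref{form}, $Q_\tau$ is negative on a nonempty open subset of $\R^2\times\R^2$. Choose linearly independent $r^0,r^1$ with $Q_\tau(r^1,r^0)<0$, and put $r^2:=-r^0-r^1$. The vectors $d^{j+1}:=-(r^{j+1}+\beta r^j)$ sum to zero, so there are points $x^0,x^1,x^2$ with $x^{j+1}-x^j=d^{j+1}$. In the basis $(r^0,r^1)$, the determinant of $(d^1,d^2)$ is $1-\beta+\beta^2>0$. So these points span a nondegenerate triangle $\cS$. With $u^j:=x^j-\beta r^j$ we have
\[
u^j-x^{j+1}=r^{j+1},\qquad u^{j+1}=(1-\sigma)u^j+\sigma x^{j+1}.
\]

\emph{The function values.} Let $q_j:=\frac12Q_\tau(r^j,r^{j-1})$, so that $q_1<0$. Let $\gamma_*:=\frac\kappa2\max_\cS\|x\|^2$. Choose $P_j>|q_j|$ so large that
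\[
\gamma_j:=P_j-\frac\tau2\|r^j\|^2-\frac{L-\kappa}2\|x^j\|^2>\gamma_*.
\]
Keeping $P_1$ fixed, increase $P_0$ and $P_2$ until $\Pi:=\prod_j(1+q_j/P_j)<1$. The three numbers $\Pi^{-1/3}(P_{j+1}+q_{j+1})/P_j$ have product $1$, so they equal $D_{j+1}/D_j$ for some $D_j>0$. With $\theta_j:=P_j/D_j$ we obtain
\[
2\epsilon_j:=\theta_jD_{j+1}-P_{j+1}-q_{j+1}>0.
\]
Put $v^j:=r^{j+1}+\kappa x^{j+1}-Lx^j$. Then
\[
\ip{v^j}{d^{j+1}}=\ip{r^{j+1}}{d^{j+1}}+\frac\ell2\|d^{j+1}\|^2-\frac{L-\kappa}2\big(\|x^{j+1}\|^2-\|x^j\|^2\big).
\]
Substituting the definitions of $\gamma_j$ and $q_j$ gives
\begin{equation}\label{slack}
\ip{v^j}{d^{j+1}}+\theta_j(D_{j+1}-D_j)-(\gamma_{j+1}-\gamma_j)=2\epsilon_j.
\end{equation}

\emph{The functions.} For $T>0$ define affine functions $b_j$ and $a_{j+1}$ by
\begin{gather*}
b_j(x^j)=D_j,\qquad b_j(x^{j+1})=D_{j+1}-\epsilon_j/\theta_j,\qquad b_j(x^{j+2})=-T,\\
a_{j+1}(x):=\gamma_{j+1}+\ip{v^j}{x-x^{j+1}}+\theta_j\big(b_j(x)-b_j(x^{j+1})\big).
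\end{gather*}
Then $a_{j+1}(x^{j+1})=\gamma_{j+1}$, and $a_{j+1}(x^j)=\gamma_j-\epsilon_j$ by \eqref{slack}. Moreover, $a_{j+1}(x^{j+2})\to-\infty$ as $T\to\infty$. For large $T$, at the point $x^j$, the function $a_j$ is therefore strictly largest in $\{a_0,a_1,a_2,\gamma_*\}$, and $b_j$ is strictly largest in $\{b_0,b_1,b_2,\frac12\min_iD_i\}$. Apply Lemma \ref{smooth} to these two families to obtain $g_0$ and $f$. Set
\[
g:=g_0-\frac\kappa2\|\cdot\|^2,\qquad h:=\frac L2\|\cdot\|^2.
\]
Then $f>0$, and $g\ge0$ on $\cS$, so Assumption \ref{A} holds.

\emph{Verification.} The subproblem at $(x^j,u^j,\theta_j)$ is convex, because $\kappa\le1$. The gradient of its objective at $x^{j+1}$ is
\[
\nabla a_{j+1}-\kappa x^{j+1}-r^{j+1}+Lx^j-\theta_j\nabla b_j=0.
\]
So $x^{j+1}$ solves it, and the ratio update returns $P_{j+1}/D_{j+1}=\theta_{j+1}$. The orbit is thus a run. Finally,
\[
\ip{\nabla g(x^j)+\nabla h(x^j)-F(x^j)\nabla f(x^j)}{x^{j+1}-x^j}
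\]
equals $a_j(x^{j+1})$ plus terms independent of $T$. It is negative for large $T$, whereas lifted stationarity of $x^j$ would make it nonnegative.
\end{proof}

\begin{remark}
For $\rho=0$ and $\tau=\beta^2$, this instance meets every hypothesis of the theorem in \cite{HTX} except the step size bound. The initial ratio is $\theta_0=\vartheta(x^0,u^0)$, and all subgradients and proximal points are unique.
\end{remark}

\begin{proposition}\label{cyc2}
If $\sigma\le1$ and $\ell=\Lambda^*$, there is a semialgebraic instance in $\R$ with a run of period two.
\end{proposition}

\begin{proof}
Take $\cS=[-1,1]$, $f\equiv1$, $g(x)=-\frac\kappa2x^2$ and $h(x)=\frac L2x^2+1$. Let $x^k=(-1)^k$ and $u^k=(\ell-1)x^k$. The subproblem is convex, and its derivative at $x^{k+1}$ is $(1-\kappa)x^{k+1}-u^k+Lx^k=0$. The update of $u^k$ reduces to $\ell(2-\sigma)=2$, which is the hypothesis.
\end{proof}

\subsection{A run of infinite length}

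The remaining case is $\sigma>1$, $\tau=\sigma-1$, $\ell=2/\sigma$. Here $Q_\tau(a,b)$ is a positive multiple of $\|a-b\|^2$, so \eqref{des} and \eqref{kin} rule out nonconstant cycles. We construct a slowly turning spiral instead.

\begin{proposition}\label{spiral}
If $\sigma>1$ and $\ell=\Lambda^*$, there is a semialgebraic instance in $\R^{13}$ with a run satisfying $\sum_k\|x^{k+1}-x^k\|=+\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: the instance.} For $(t,\omega)\in[0,1]\times\R$ let $\xi:=(t,t^9\cos\omega,t^9\sin\omega)$. Put
\[
\chi_1(\xi):=\xi_1,\qquad\chi_2(\xi):=\xi_1^9,\qquad\chi_3(\xi):=\xi_1^{12},
\]
and let $\chi_4,\dots,\chi_9$ be the six squares $(\xi_i+\xi_j)^2$, $1\le i\le j\le3$. Each $\chi_i$ is convex on $\{\xi_1\ge0\}$. Define
\[
X(t,\omega):=\big(t^9e^{\ii\omega},\,t^9e^{2\ii\omega},\,\chi_1(\xi),\dots,\chi_9(\xi)\big)\in\mathbb C^2\times\R^9\cong\R^{13}.
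\]
Let $\cS$ be the convex hull of the range of $X$. It is compact and semialgebraic. Writing $x=(z,v)\in\mathbb C^2\times\R^9$, set
\[
g(x):=-\frac\kappa2\|z\|^2,\qquad h(x):=\frac L2\|z\|^2+Cv_3+2,\qquad f(x):=1+C_f\dist(x,\cS),
\]
where $C,C_f>0$ will be chosen later. On $\cS$ we have $\|z\|^2\le2$ and $v_3\ge0$, so $F\ge1$ and Assumption \ref{A} holds. For $x\in\cS$, the set $\partial f(x)$ consists of the normals to $\cS$ at $x$ of length at most $C_f$.

The constant $1$ and the thirteen real coordinates of $X$ are linearly independent functions of $(t,\omega)$. We identify their span $\mathcal V$ with the affine functions on $\R^{13}$. The space $\mathcal V$ contains every quadratic polynomial in $\xi$. It also contains $t^9p(\omega)$ for every real trigonometric polynomial $p$ of degree at most two.

\emph{Step 2: the sequence and a criterion.} For $k\ge1$ let
\[
t_k:=k^{-1/10},\qquad\omega_1:=0,\qquad\omega_{k+1}:=\omega_k+t_k,\qquad x^k=(z^k,v^k):=X(t_k,\omega_k),
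\]
and let $\xi^k$ be the corresponding value of $\xi$. Define
\[
r^1:=0,\qquad r^{k+1}:=-\beta r^k-(x^{k+1}-x^k),\qquad u^k:=x^k-\beta r^k.
\]
Then $r^{k+1}=u^k-x^{k+1}$, and $u^k$ obeys its update in \eqref{alg}. Put $\theta_k:=F(x^k)+\frac\tau2\|r^k\|^2\ge1$ and
\[
A^k:=\nabla h(x^k)+\nabla g(x^{k+1})-r^{k+1},\qquad U_k:=\ip{A^k}{X(\cdot)}\in\mathcal V.
\]

Call a sequence in $\mathcal V$ \emph{admissible} if, for large $k$, its $k$th term is $V_k-V_k'$ plus a constant, where
\begin{itemize}
\item $V_k,V_k'\in\mathcal V$ are nonnegative on $[0,1]\times\R$, and $\{V_k'\}$ is bounded;
\item $V_k$ vanishes at $(t_{k+1},\omega_{k+1})$, and $V_k'$ vanishes at $(t_k,\omega_k)$.
\end{itemize}
Sums of admissible sequences are admissible.

Suppose that $\{U_k\}$ is admissible, and take $C_f\ge\sup_k\|\nabla V_k'\|$. The affine function $V_k'$ is minimized over $\cS$ at $x^k$, so $y^{k+1}:=-\nabla V_k'/\theta_k\in\partial f(x^k)$. With this choice the subproblem in \eqref{alg} is convex, and the gradient of its objective at $x^{k+1}$ is $A^k+\nabla V_k'=\nabla V_k$. Since $V_k$ is minimized over $\cS$ at $x^{k+1}$, this point solves the subproblem. Hence a tail of our sequence is a run. It remains to show that the length is infinite and that $\{U_k\}$ is admissible for some $C$.

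\emph{Step 3: estimates.} Until $C$ is fixed, the constants in $O(\cdot)$ do not depend on $C$. Since $t_{k+1}/t_k\to1$ and $0<\beta<1$, any sequence $\{\epsilon_k\}$ satisfies
\begin{equation}\label{filter}
\epsilon_{k+1}+\beta\epsilon_k=O(t_k^q)\quad\Longrightarrow\quad\epsilon_k=O(t_k^q).
\end{equation}
We have
\begin{equation}\label{inc}
t_k-t_{k+1}=\tfrac1{10}(1+o(1))t_k^{11},\qquad\xi^k=O(t_k),\qquad\xi^{k+1}-\xi^k=O(t_k^{10}).
\end{equation}
Thus $v^{k+1}-v^k=O(t_k^{11})$. By \eqref{filter}, the $v$-part of $r^{k+1}$ is $O(t_k^{11})$.

Fix $j\in\{1,2\}$ and write $\zeta=\zeta_{j,k}:=e^{\ii jt_k}$. Then $\zeta_{j,k-1}=\zeta+O(t_k^{11})$, and
\[
z_j^{k+1}=\zeta z_j^k+O(t_k^{19}),\qquad z_j^{k-1}=\bar\zeta z_j^k+O(t_k^{19}).
\]
In particular $|z_1^{k+1}-z_1^k|=(1+o(1))/k$, so every tail has infinite length.

Let $H(\zeta):=\zeta(\zeta-1)/(\zeta+\beta)$ and $\tilde r_j^{k+1}:=-H(\zeta_{j,k})z_j^k$. Since $H$ is Lipschitz on the unit circle,
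\[
\tilde r_j^{k+1}+\beta\tilde r_j^k=-H(\zeta)(1+\beta\bar\zeta)z_j^k+O(t_k^{19})=-(z_j^{k+1}-z_j^k)+O(t_k^{19}).
\]
By \eqref{filter}, the $z_j$-component of $r^{k+1}$ is $\tilde r_j^{k+1}+O(t_k^{19})$. So the $z_j$-component of $A^k$ is
\[
A_j^k=\big(L-\kappa\zeta+H(\zeta)\big)z_j^k+O(t_k^{19}).
\]
With $p_k(\omega):=\sum_{j=1}^2\re(A_j^ke^{-\ii j\omega})$, whose coefficients are $O(t_k^9)$, we obtain
\begin{equation}\label{U}
U_k=t^9p_k(\omega)+C\chi_3(\xi)+\sum_{i=1}^9O(t_k^{11})\,\chi_i(\xi).
\end{equation}
For $|\zeta|=1$, direct calculation gives
\[
\re\Big[\big(L-\kappa\zeta+H(\zeta)\big)(1-\bar\zeta)\Big]=|1-\zeta|^2\Big(\frac\ell2-\re\frac\zeta{\zeta+\beta}\Big).
\]
The last factor is a smooth even function of $\arg\zeta$. It vanishes at $\zeta=1$ because $\ell=2/(1+\beta)$. So the right-hand side is $O(t_k^4)$ at $\zeta=\zeta_{j,k}$, and
\begin{equation}\label{cancel}
p_k(\omega_k)-p_k(\omega_{k+1})=O(t_k^{13}).
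\end{equation}

\emph{Step 4: the angular part.} By \eqref{cancel}, there are $\alpha_k=O(t_k^9)$ and $\lambda_k=O(t_k^{12})$ such that
\[
\tilde p_k(\omega):=p_k(\omega)-\alpha_k-\lambda_k\sin(\omega-\omega_k-t_k/2)
\]
satisfies $\tilde p_k(\omega_k)=t_k^{13}$ and $\tilde p_k(\omega_{k+1})=-t_k^{13}$. We show that $\{t^9\tilde p_k(\omega)\}$ is admissible.

Let $e(\omega):=(1,\cos\omega,\sin\omega)^\top$, $e_0:=e(\omega_k)$ and $e_1:=e(\omega_{k+1})$. Write $\tilde p_k(\omega)=e(\omega)^\top\Gamma e(\omega)$ with a symmetric matrix $\Gamma=O(t_k^9)$. The matrix $J:=\operatorname{diag}(1,-1,-1)$ satisfies $e(\omega)^\top Je(\omega)\equiv0$ and $e_0^\top Je_1=1-\cos t_k$. After adding a multiple of $J$ to $\Gamma$, we may therefore assume that
\[
e_0^\top\Gamma e_1=0,\qquad\Gamma=O(t_k^7).
\]
For $i=0,1$ put $\Gamma_i:=t_k^{-13}\,\Gamma e_ie_i^\top\Gamma$. These matrices are positive semidefinite and $O(t_k)$, and
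\[
\Gamma_0e_0=\Gamma e_0,\qquad\Gamma_0e_1=0,\qquad\Gamma_1e_0=0,\qquad\Gamma_1e_1=-\Gamma e_1.
\]
So $\Delta:=\Gamma-\Gamma_0+\Gamma_1$ annihilates $e_0$ and $e_1$. The same is true of the positive semidefinite parts in its spectral decomposition $\Delta=\Delta^+-\Delta^-$. The functions
\[
V_k:=t^9e(\omega)^\top(\Gamma_0+\Delta^+)e(\omega),\qquad V_k':=t^9e(\omega)^\top(\Gamma_1+\Delta^-)e(\omega)
\]
have the required properties, and $V_k-V_k'=t^9\tilde p_k(\omega)$.

\emph{Step 5: the remainder.} By \eqref{U},
\[
U_k-t^9\tilde p_k(\omega)=\ip{b^k}\xi+\sum_{i=1}^9c_{i,k}\chi_i(\xi),
\]
where $b^k=O(t_k^{12})$, $c_{2,k}=O(t_k^9)$, $c_{3,k}=C+O(t_k^{11})$, and every other $c_{i,k}$ is $O(t_k^{11})$. Let $\xi^{i,k}:=\xi^{k+1}$ if $c_{i,k}\ge0$, and $\xi^{i,k}:=\xi^k$ otherwise. A convex function lies above its tangent planes, so each sequence
\[
c_{i,k}\big(\chi_i(\xi)-\ip{\nabla\chi_i(\xi^{i,k})}\xi\big)
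\]
is admissible. After subtracting these nine sequences, we are left with $\ip{a^k}\xi$, where, for large $k$,
\[
a^k:=b^k+\sum_ic_{i,k}\nabla\chi_i(\xi^{i,k})=\big(12Ct_{k+1}^{11}+O(t_k^{11}),\ O(t_k^{12}),\ O(t_k^{12})\big).
\]
By \eqref{inc},
\[
\mu_k:=\ip{a^k}{\xi^k-\xi^{k+1}}=\tfrac65C(1+o(1))t_k^{22}+O(t_k^{22}).
\]
Fix $C$ so large that $\mu_k\ge t_k^{22}$ for all large $k$. Then $\|a^k\|^2/\mu_k$ is bounded. Up to an additive constant,
\[
\ip{a^k}\xi=\frac{\ip{a^k}{\xi-\xi^{k+1}}^2}{2\mu_k}-\frac{\ip{a^k}{\xi-\xi^k}^2}{2\mu_k},
\]
so this last sequence is admissible too. Hence $\{U_k\}$ is admissible.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{main}
Fix $L\in[0,+\infty)$, $\rho\in[0,+\infty]$, $\delta>0$, $\sigma\in(0,2)$ and $\tau\ge0$. Consider all instances of \eqref{P}, in all dimensions, that satisfy Assumption \ref{A} with these $L$ and $\rho$. The following statements are equivalent.
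\begin{itemize}
\item[(i)] $\ell\le\Lambda(\tau)$ and $\ell<\Lambda^*$.
\item[(ii)] On every instance with the two-point KL property at its lifted stationary points, every run of \eqref{alg} satisfies \eqref{len} and converges to a lifted stationary point.
\item[(iii)] On every semialgebraic instance, every run satisfies \eqref{len}.
\end{itemize}
Unless $\sigma>1$ and $\tau=\sigma-1$, they are also equivalent to:
\begin{itemize}
\item[(iv)] On every semialgebraic instance, $\{x^k\}$ converges for every run.
\end{itemize}
In particular, all four statements are equivalent for FPSA.
\end{theorem}

\begin{proof}
Theorems \ref{sub} and \ref{glob} show that (i) implies (ii). Proposition \ref{suff}(iii) shows that (ii) implies (iii), and (iii) clearly implies (iv).

Suppose that (i) fails. If $\ell>\Lambda(\tau)$, then Proposition \ref{cyc3} contradicts (iii) and (iv). Otherwise $\ell=\Lambda^*$ and $\tau=|\beta|$. For $\sigma\le1$, Proposition \ref{cyc2} contradicts (iii) and (iv). For $\sigma>1$ we have $\tau=\sigma-1$, and Proposition \ref{spiral} contradicts (iii). FPSA is never in this last case, because $\beta^2\ne\beta$ for $0<\beta<1$.
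\end{proof}

\begin{remark}\label{anyrule}
The bound $\ell<\Lambda^*$ does not depend on the form of our ratio update. Suppose $\theta_k$ is chosen, before $y^{k+1}$, by any rule with $\theta_k\ge\inf F$. Proposition \ref{cyc2} does not use $\theta_k$, and Proposition \ref{spiral} uses only $\theta_k\ge1$. So both remain valid for this rule. They also cover $\ell>\Lambda^*$, since one can lower $L$ and $\rho$ until $\ell=\Lambda^*$, and this only shrinks the class of instances. Thus $\tau=|1-\sigma|$ gives the largest finite-length region among all such rules.
\end{remark}

\section{Conclusions}\label{sec6}

We determined exactly when the relaxed single-loop method \eqref{alg} is guaranteed to reach a lifted stationary point along a path of finite length. The step size restriction of FPSA comes from the weight in its ratio update. Replacing $(1-\sigma)^2$ by $|1-\sigma|$ gives the largest possible range and extends the method to nonconvex regularizers and feasible sets. These are worst-case statements, and we make no claim about practical speed.

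One finer question remains open. In the boundary case $\sigma>1$, $\tau=\sigma-1$, $\ell=2/\sigma$, our run has infinite length but still converges. We do not know whether convergence itself can fail there for semialgebraic data.

\end{document}
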